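# A noise threshold for the curvature mean field game

Claude

*Autonomous unpublished manuscript*

**Abstract.** The curvature mean field game of Bertucci and Rakotomalala describes the nodes of a large geometric graph that try to lower their Ollivier curvature. Its cost is obtained by sending the connection radius $\varepsilon$ to zero before the nodes play. We let them play first, in the stationary discounted game on a closed manifold of dimension $d\ge2$. We determine all limits of approximate equilibria whose strategies are uniformly bounded gradient feedbacks. Above an explicit noise level $\nu_c(d)$, the only limit is the solution of the curvature game. At or below it, the limits are exactly the subsolutions with bounded Laplacian, and every smooth positive density of nodes arises. For exact equilibria, we prove that a convergent family exists above $\nu_c$ and that all of them converge when the noise is large. Below $\nu_c$, on the flat torus, we construct exact equilibria whose rescaled curvature blows up.

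## 1 Introduction

In this paper, we ask whether the Ollivier curvature of a geometric graph keeps its continuum limit when the nodes choose their positions in order to influence it.

Bertucci and Rakotomalala [BR24] model strategic graphs by mean field games [LL07] on a Riemannian manifold $(M,g)$. In their curvature game, each node pays a kinetic cost plus its average Ollivier curvature. For a fixed smooth density $m$ of nodes, this curvature converges after rescaling to $R-2\Delta\log m$, where $R$ is the scalar curvature. Taking this limit as the cost, with noise $\nu>0$ and discount rate $r>0$, leads to

$$
r\bar v-\Big(\nu+\frac2\nu\Big)\Delta\bar v+\frac12|\nabla\bar v|^2=R,\qquad \bar m\propto e^{-\bar v/\nu}. \tag{1.1}
$$

For $\nu=1$ this is the reduced equation of [BR24], where the passage to the limit is left open. However, an equilibrium density depends on the connection radius $\varepsilon$, and the nodes may profit from arranging themselves at that scale.

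The convergence of Ollivier curvature goes back to Ollivier [Oll09]. It was proved for random geometric graphs by van der Hoorn *et al.* [HLTK20] and for smooth weights by Arnaudon, Li and Petko [ALP23]. Quantitative and scalar versions are due to García Trillos and Weber [GW23] and to Hickok and Blumberg [HB25]. In these works the density is fixed in advance. In mean field games, Cardaliaguet [Car16] justified local couplings as limits of nonlocal ones under a monotonicity assumption. Without monotonicity, Cirant [Cir17] obtained oscillating solutions by bifurcation, and Karuturi [Kar26] studied the Fourier instability threshold for a fixed convolution coupling on the torus. Cardaliaguet and Rainer [CR19] found spurious limits of $N$-player games through punishment strategies, which play no role here.

We study the stationary game in which the nodes pay their actual Ollivier curvature at radius $\varepsilon$, on a closed connected manifold of dimension $d\ge2$. An explicit number $\nu_c\in(0,1)$, depending only on $d$, separates two regimes.

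- **Approximate equilibria** (Theorem 4.1). Consider uniformly bounded gradient feedbacks whose regret tends to zero. If $\nu>\nu_c$, their only limit is the solution of (1.1). If $\nu\le\nu_c$, their limits are exactly the subsolutions of (1.1) with bounded Laplacian. In that case every smooth positive density is a limit, whatever the geometry of $M$.
- **Exact equilibria above $\nu_c$** (Theorem 4.2). Equilibria with speed at most a small multiple of $1/\varepsilon$ exist, and converge at rate $\varepsilon^\theta$ for every $\theta<1$. If $\nu$ exceeds a dimensional constant, there are no other equilibria for small $\varepsilon$.
- **Exact equilibria below $\nu_c$** (Theorem 4.3). On the flat torus, the nodes can form stripes with rescaled curvature of order $\varepsilon^{-2}$.

The main tool is an expansion of the curvature that needs only a gradient bound on $\log m$. Its linear part has a sign-changing symbol, which produces the threshold. Its nonlinear part has a sign along approximate equilibria, which produces the subsolutions. The idea of filling the gap in a subsolution with fast oscillations is borrowed from convex integration [DS09] and from high-frequency limits in general relativity [Bur89].

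Section 2 introduces the game and the critical noise. Section 3 establishes the expansion, and Section 4 proves the three theorems. The appendix contains the facts on averaging operators and elliptic equations that we use.

## 2 The Ollivier mean field game

Throughout, $(M,g)$ is smooth, closed and connected, of dimension $d\ge2$, and $\varepsilon$ is small. We write $\|\cdot\|$ for the supremum norm, $X\cdot Y$ for the metric, and $B$ for the unit ball of $\mathbb R^d\simeq T_xM$.

### 2.1 Ollivier curvature as a running cost

Let $m$ be a positive $C^1$ probability density, and let $m_x$ be its normalized restriction to $B(x,\varepsilon)$. The curvature of an edge and the rescaled average curvature of a node are

$$
\kappa(x,y)=1-\frac{\mathcal W_1(m_x,m_y)}{d(x,y)},\qquad
F_\varepsilon[m](x)=\frac{2d(d+2)}{\varepsilon^2}\int\kappa(x,y)\,m_x(dy),
$$

where $\mathcal W_1$ is the 1-Wasserstein distance. With this normalization, $F_\varepsilon[m]\to R-2\Delta\log m$ for fixed smooth $m$. The factor $2$ is that of [ALP23] and of the reduced equation in [BR24].

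A node follows a diffusion with generator $\nu\Delta+\alpha_t\cdot\nabla$, and chooses $\alpha$ to minimize

$$
\mathbb E\int_0^\infty e^{-rt}\Big(\tfrac12|\alpha_t|^2+F_\varepsilon[m](X_t)\Big)dt .
$$

Set

$$
H[v]=rv-\nu\Delta v+\tfrac12|\nabla v|^2,\qquad \bar H[v]=H[v]-\tfrac2\nu\Delta v,\qquad m^v=\frac{e^{-v/\nu}}{\int e^{-v/\nu}} .
$$

The value function $V$ solves $H[V]=F_\varepsilon[m]$, and (1.1) reads $\bar H[\bar v]=R$. Solutions are understood in $\bigcap_{p<\infty}W^{2,p}$. Both equations are uniquely solvable and satisfy the comparison principle.

### 2.2 Exact and approximate equilibria

The feedback $-\nabla u$ has invariant density $m^u$.

**Definition 2.1.** An *equilibrium* is a solution of $H[v]=F_\varepsilon[m^v]$.

More generally, suppose the crowd uses $-\nabla u$ with $u\in C^1$, so that $m=m^u$. The cost $\widetilde V$ of doing the same solves

$$
r\widetilde V-\nu\Delta\widetilde V+\nabla u\cdot\nabla\widetilde V=F_\varepsilon[m]+\tfrac12|\nabla u|^2 . \tag{2.1}
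$$

The *regret* is $\widetilde V-V\ge0$. Subtracting the equation for $V$ and integrating against $m$ gives

$$
\int(\widetilde V-V)\,dm=\frac1{2r}\int|\nabla(u-V)|^2\,dm . \tag{2.2}
$$

**Definition 2.2.** An *asymptotic equilibrium* is a sequence $(\varepsilon_n,u_n)$ such that $\varepsilon_n\to0$, $\sup_n\|\nabla u_n\|<\infty$, and the mean regret (2.2) tends to zero. It has *limit* $v$ if the value functions $V_n$ converge to $v$ in $L^2$. The set of all limits is denoted by $\mathcal V_\nu$.

### 2.3 The critical noise

We use three radial probability densities on $\mathbb R^d$:

$$
U=\frac{\mathbf 1_B}{|B|},\qquad K=\frac{d+2}{2}(1-|z|^2)\,U,\qquad J=d\log\frac1{|z|}\,U .
$$

Their Fourier transforms are functions of $k=|\xi|$. Define

$$
a(k)=\hat J(k)\hat K(k),\qquad \nu_c=\sqrt{-2\min a}.
$$

**Lemma 2.3.** *We have $0<\nu_c^2\le2/\pi$.*

*Proof.* The function $y=\hat U$ solves the Bessel equation $(k^{d+1}y')'=-k^{d+1}y$. Moreover,

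$$
\hat K=-(d+2)\frac{y'}k,\qquad \hat J=dk^{-d}\int_0^kt^{d-1}y\,dt .
$$

At the first positive zero $k_1$ of $y'$, which is simple, $\hat K$ changes sign. Integration by parts gives

$$
\int_0^{k_1}t^{d-1}y\,dt=-2\int_0^{k_1}t^{d-2}y'\,dt>0 .
$$

Thus $\hat J(k_1)>0$, and $a<0$ just after $k_1$.

The one-dimensional marginals of $J$ and $K$ are even and unimodal. Their transforms are therefore averages of dilates of $\sin k/k$, and take values in $[-1/\pi,1]$. Hence $a\ge-1/\pi$. ∎

In particular, the value $\nu=1$ of [BR24] is above the threshold. For $d=2$, $a(k)=32\,\mathsf J_2(k)(1-\mathsf J_0(k))/k^4$ in terms of Bessel functions, and numerically $\nu_c\approx0.10$.

## 3 Ollivier curvature of oscillating densities

Replacing $(g,\varepsilon,r)$ by $(\lambda^2g,\lambda\varepsilon,\lambda^{-2}r)$ leaves the equations unchanged. We may thus assume that the injectivity radius is at least $1$, and that the curvature tensor and as many of its derivatives as we need are bounded by $1$. The constants in Lemmas 3.1, A.1, B.1 and Proposition 3.2(i) then depend only on $d$.

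For $h\in\{U,K,J\}$, set

$$
h_\varepsilon\varphi(x)=\int h(z)\,\varphi(\exp_x\varepsilon z)\,dz .
$$

The same formula defines $h_\varepsilon X$ for a vector field, after parallel transport to $x$. We put $\mathcal A=J_\varepsilon K_\varepsilon$.

In this section, $m=e^\ell$, $G=\|\nabla\ell\|$ and $F=F_\varepsilon[m]$. We introduce the mean shift, in the sense of [FH75], and the local oscillation of $\nabla\ell$:

$$
s(x)=\int\exp_x^{-1}(y)\,m_x(dy),\qquad
\omega(x)^2=\min_{p\in\mathbb R^d}\int\big|\partial(\ell\circ\exp_x)(2\varepsilon z)-p\big|^2U(z)\,dz .
$$

Note that $\omega\le CG$.

### 3.1 The curvature of an edge

The test function in the next proof is Ollivier's [Oll09]. The correction by a Neumann problem is Moser's device [Mos65], which is also used for weighted coarse curvature in [BL26].

**Lemma 3.1.** *Let $\gamma(t)=\exp_x(te)$ with $|e|=1$, and let $y=\gamma(\delta)$ with $0<\delta\le\varepsilon$. Then $|\kappa(x,y)|\le C(1+\varepsilon G)$. If $\varepsilon G\le1$, then*

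$$
\kappa(x,y)=\frac{\varepsilon^2\,\mathrm{Ric}(e,e)}{2(d+2)}-\frac{s(y)\cdot\dot\gamma(\delta)-s(x)\cdot e}{\delta}-E+O\big(\varepsilon^3(1+G)\big), \tag{3.1}
$$

*where $0\le E\le C(\varepsilon^2\omega(x)^2+\varepsilon^4)$. In that case, $|\kappa(x,y)|\le C(\varepsilon\omega(x)+\varepsilon^2)$.*

*Proof.* Let $P_t$ be the parallel transport along $\gamma$. For $z\in B$, put $\Phi_t(z)=\exp_{\gamma(t)}(\varepsilon P_tz)$ and $Y_t=\partial_t\Phi_t$. In normal coordinates at $x$,

$$
\Phi_t=te+\varepsilon z+O(\varepsilon^3),\qquad Y_t=e+O(\varepsilon^2),\qquad \partial_z\Phi_t=\varepsilon\big(I+O(\varepsilon^2)\big).
$$

The Jacobi equation gives $|Y_t|=1-\frac{\varepsilon^2}2\mathrm{Rm}(e,z,z,e)+O(\varepsilon^3)$.

The measure $m_{\gamma(t)}$ is the image under $\Phi_t$ of a density $p_t\propto e^{\ell_t}$ on $B$. Here $\ell_t-\ell\circ\Phi_t$ is the logarithm of the Jacobian of the exponential map, which is $O(\varepsilon^2)$ together with its $t$-derivative. We have $\dot p_t=p_t(\dot\ell_t-\int\dot\ell_tp_t)$, and for $\varphi\in C^1$,

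$$
\frac d{dt}\int\varphi\,dm_{\gamma(t)}=\int_B\big(\nabla\varphi(\Phi_t)\cdot Y_t\big)\,p_t+\int_B\varphi(\Phi_t)\,\dot p_t . \tag{3.2}
$$

Since $\int\dot p_t=0$ and $\int|\dot p_t|\le C(G+\varepsilon^2)$, the right side is at most $C(1+\varepsilon G)\|\nabla\varphi\|$. Kantorovich duality gives the first claim.

Now let $\varepsilon G\le1$. Then $p_t$ is comparable to $U$, and

$$
p_t=U\Big(1+\ell\circ\Phi_t-U_\varepsilon\ell(\gamma(t))+O\big(\varepsilon^2(1+G)^2\big)\Big). \tag{3.3}
$$

Put $\beta=\omega(x)+\varepsilon^2(1+G)$. By a change of variables, $\dot\ell_t$ is within $C\beta$ of a constant in $L^2(B)$. Hence $\|\dot p_t\|_{L^2}\le C\beta$.

Solve $-\Delta\psi_t=\dot p_t$ in $B$ with Neumann conditions, so that $\|\nabla\psi_t\|_{L^2}\le C\beta$. Set $Z_t=Y_t+\partial_z\Phi_t(\nabla\psi_t/p_t)$. The right side of (3.2) equals $\int(\nabla\varphi(\Phi_t)\cdot Z_t)p_t$, so

$$
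\mathcal W_1(m_x,m_y)\le\int_0^\delta\!\!\int_B|Z_t|\,p_t .
$$

Let $f$ be the signed distance to the hypersurface $\exp_x(e^\perp)$. Near $x$ it is smooth, $|\nabla f|=1$, and $f(\xi)=e\cdot\xi+O(|\xi|^3)$ in normal coordinates. For any vector $Z$,

$$
0\le|Z|-\nabla f\cdot Z\le\tfrac12|Z-\nabla f|^2. \tag{3.4}
$$

Define $E$ by $\delta E=\mathcal W_1(m_x,m_y)-\int f\,d(m_y-m_x)$. Duality and (3.4) give

$$
0\le\delta E\le\frac12\int_0^\delta\!\!\int_B|Z_t-\nabla f(\Phi_t)|^2p_t\le C\delta(\varepsilon^4+\varepsilon^2\beta^2),
$$

which is the stated bound on $E$.

It remains to evaluate (3.2) for $\varphi=f$. By (3.4), $\nabla f\cdot Y_t=|Y_t|+O(\varepsilon^4)$. Since $\int z_iz_jU=\delta_{ij}/(d+2)$, the first integral equals

$$
1-\frac{\varepsilon^2\,\mathrm{Ric}(e,e)}{2(d+2)}+O\big(\varepsilon^3(1+G)\big).
$$

Since $f(\Phi_t)=t+\varepsilon e\cdot z+O(\varepsilon^3)$, the second equals

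$$
\varepsilon\int(e\cdot z)\,\dot p_t+O(\varepsilon^3\beta)=\frac d{dt}\big(s(\gamma)\cdot\dot\gamma\big)+O(\varepsilon^3\beta).
$$

Integrating in $t$ proves (3.1). The last claim follows because $|\frac d{dt}(s(\gamma)\cdot\dot\gamma)|\le C\varepsilon\beta$. ∎

By the first bound and dominated convergence, $\ell\mapsto F$ is continuous from $C^1(M)$ to $C(M)$.

### 3.2 Expansion of the running cost

Define the remainder $Q$ by

$$
F=R-2\operatorname{div}(\mathcal A\nabla\ell)+Q . \tag{3.5}
$$

**Proposition 3.2.** *Assume that $\varepsilon G\le1$.*

*(i) We have $|Q|\le CG\omega+C\varepsilon(1+G)^2$.*

*(ii) Assume also that $F=\nu^2\Delta\ell+\operatorname{div}\zeta+f$ in distributions, with $\zeta\in L^2$ and $f\in L^1$. Then every Lipschitz function $\varphi\ge0$ satisfies*

$$
\int\varphi\,Q\le C\varepsilon\|\varphi\|_{W^{1,1}}+C\int(\varphi+\varepsilon|\nabla\varphi|)\,|\zeta|+C\varepsilon\int\varphi|f| ,
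$$

*where $C$ depends on $d$, $\nu$ and an upper bound for $G$.*

*Proof.* Set

$$
S=\frac{d+2}{\varepsilon^2}\,s,\qquad S_0(x)=\frac{d+2}{\varepsilon}\int z\,\ell(\exp_x\varepsilon z)\,U(z)\,dz .
$$

The identity $-\nabla K=(d+2)zU$ and (3.3) give

$$
S_0=K_\varepsilon\nabla\ell+O(\varepsilon^2G),\qquad S-S_0=O\big(\varepsilon(1+G)^2\big). \tag{3.6}
$$

Write $y=\exp_x\varepsilon z$, $e=z/|z|$ and $\delta=\varepsilon|z|$. Since $-\nabla J=d\,z|z|^{-2}U$, the operator $\mathcal D_J$ of Lemma A.1 is

$$
\mathcal D_JX(x)=d\int\frac{X(y)\cdot\dot\gamma(\delta)-X(x)\cdot e}{\delta}\,U(z)\,dz .
$$

Let $F^0$ be defined like $F$, with $m_x(dy)$ replaced by $U(z)dz$. Averaging (3.1) gives

$$
F^0=R-2\mathcal D_JS-\mathcal E+O\big(\varepsilon(1+G)\big),\qquad 0\le\mathcal E\le C(\omega^2+\varepsilon^2).
$$

By (3.6) and Lemma A.1(c), $\mathcal D_JS_0=\operatorname{div}(\mathcal A\nabla\ell)+O(\varepsilon G)$. Therefore

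$$
Q=(F-F^0)-2\mathcal D_J(S-S_0)-\mathcal E+O\big(\varepsilon(1+G)\big). \tag{3.7}
$$

(i) By (3.3) and the last bound of Lemma 3.1,

$$
|F-F^0|\le C(G+\varepsilon)(\omega+\varepsilon).
$$

Along $\gamma$, the derivative of $S\cdot\dot\gamma$ is $(d+2)\varepsilon^{-1}\mathrm{Cov}_{p_t}(e\cdot z,\dot\ell_t)$. The derivative of $S_0\cdot\dot\gamma$ is the same expression with $U$ in place of $p_t$, up to $O(\varepsilon)$. Covariances ignore constants, and $p_t/U=1+O(\varepsilon G+\varepsilon^2)$. Hence

$$
|\mathcal D_J(S-S_0)|\le C(G+\varepsilon)\beta+C\varepsilon .
$$

Inserting these bounds in (3.7) proves (i).

(ii) Constants may now depend on $G$. We discard $-\mathcal E\le0$ in (3.7). By Lemma A.1(c) and (3.6), the integral of $\varphi\,\mathcal D_J(S-S_0)$ is $O(\varepsilon\|\varphi\|_{W^{1,1}})$.

Put $\psi=\ell-U_\varepsilon\ell$, which is $O(\varepsilon)$. Since $\kappa=O(\varepsilon)$ and $F-F^0=O(1)$, formula (3.3) gives

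$$
F-F^0=\psi F+\frac{2d(d+2)}{\varepsilon^2}\int\kappa(x,y)\big(\ell(y)-\ell(x)\big)U(z)\,dz+O(\varepsilon).
$$

The function $\varepsilon^{-2}\kappa(x,y)(\ell(y)-\ell(x))$ is bounded and antisymmetric. By Lemma A.1(a), when the middle term is integrated against $\varphi$, we may replace $\varphi(x)$ by $(\varphi(x)-\varphi(y))/2$. Its contribution is thus $O(\varepsilon\|\nabla\varphi\|_{L^1})$. We obtain

$$
\int\varphi\,Q\le\int\varphi\psi F+C\varepsilon\|\varphi\|_{W^{1,1}} .
$$

Now insert the assumed expression for $F$ and integrate by parts. With $X=\nabla\ell$, Lemma A.1(b) gives $\nabla\psi=X-U_\varepsilon X+O(\varepsilon^2)$. Up to the errors allowed in the statement, $\int\varphi\psi F$ therefore equals

$$
-\nu^2\int\varphi\,X\cdot(X-U_\varepsilon X).
$$

Pointwise, $2X\cdot(X-U_\varepsilon X)\ge|X|^2-U_\varepsilon|X|^2$. So this term is at most

$$
\frac{\nu^2}2\int(U_\varepsilon\varphi-\varphi)|X|^2\le C\varepsilon\|\nabla\varphi\|_{L^1}. \qquad ∎
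$$

## 4 Analysis of the small radius limit

When $m=m^u$, the expansion (3.5) becomes

$$
F=R+\tfrac2\nu\operatorname{div}(\mathcal A\nabla u)+Q. \tag{4.1}
$$

We write $D=\nu+2/\nu$.

### 4.1 Limits of approximate equilibria

**Theorem 4.1.** *Every asymptotic equilibrium has a subsequence with a limit $v$, along which the densities converge uniformly to $m^v$. The set of limits is*

$$
\mathcal V_\nu=
\begin{cases}
\{\bar v\}&\text{if }\nu>\nu_c,\\[2pt]
\{v\in W^{1,\infty}(M):\ \Delta v\in L^\infty,\ \bar H[v]\le R\ \text{a.e.}\}&\text{if }\nu\le\nu_c .
\end{cases}
$$

*Each element of $\mathcal V_\nu$ is attained by a family defined for all small $\varepsilon$, whose regret is $O(\varepsilon^{1/4})$ uniformly on $M$.*

*Proof.* **Step 1: every limit is a subsolution.** Normalize $u_n$ by $\int u_n=\int V_n$. The densities are bounded above and below, so (2.2) gives $u_n-V_n\to0$ in $H^1$. We have

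$$
rV_n-\nu\Delta V_n+\tfrac12|\nabla V_n|^2=R+\tfrac2\nu\operatorname{div}(\mathcal A\nabla u_n)+Q_n, \tag{4.2}
$$

and $Q_n$ is bounded by Proposition 3.2(i). Integrating (4.2) shows that $\int u_n$ is bounded.

Along a subsequence, $u_n\to v$ uniformly, so $m^{u_n}\to m^v$ uniformly. We may also assume that, weakly-$*$ in $L^\infty$,

$$
Q_n\rightharpoonup Q_\infty,\qquad \tfrac12|\nabla u_n|^2\rightharpoonup\tfrac12|\nabla v|^2+\sigma .
$$

Here $\sigma\ge0$ by convexity. Since $\mathcal A$ and its adjoint converge strongly to the identity, (4.2) yields

$$
\bar H[v]=R+Q_\infty-\sigma .
$$

In particular $\Delta v\in L^\infty$, and so $v\in C^1$.

Proposition 3.2(ii) applies with $\zeta_n=\nu\nabla(u_n-V_n)$ and $f_n=rV_n+\frac12|\nabla V_n|^2$. The first tends to zero in $L^2$, and the second is bounded in $L^1$. Hence $Q_\infty\le0$ and $\bar H[v]\le R$.

**Step 2: above the threshold, it is a solution.** Let $\nu>\nu_c$, and test (4.2) with $w_n=u_n-v$. Since $w_n\to0$ uniformly,

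$$
\int\big(\nu\nabla V_n+\tfrac2\nu\mathcal A\nabla u_n\big)\cdot\nabla w_n\to0 .
$$

In $L^2$, we have $\nabla w_n\rightharpoonup0$, $\mathcal A\nabla v\to\nabla v$ and $\nabla(V_n-u_n)\to0$. It follows that

$$
\int\nabla w_n\cdot(\nu^2+2\mathcal A)\nabla w_n\to0 .
$$

By Lemma A.2(a), $\nabla w_n\to0$ in $L^2$, so $\sigma=0$.

The oscillation $\omega$ is subadditive in $\ell$, and $\|\omega\|_{L^2}\le C\|\nabla\ell\|_{L^2}$. For a fixed $C^1$ function it tends to zero uniformly. Hence $\omega_n\to0$ in $L^2$, and $Q_\infty=0$ by Proposition 3.2(i). Thus $v=\bar v$.

**Step 3: oscillations at a neutral frequency.** Let $\nu\le\nu_c$. Since $a(0)=1$, there is $k>0$ with

$$
\nu^2+2a(k)=0.
$$

Let $v$ be a subsolution with bounded Laplacian. Then $v\in C^{1,1/2}$, and $\mu=R-\bar H[v]$ is bounded and nonnegative.

Put $\rho=\sqrt\varepsilon$. Take a maximal $\rho$-separated set $\{x_i\}$ with Voronoi cells $C_i$, so that $B(x_i,\rho/2)\subset C_i\subset\bar B(x_i,\rho)$. We write $\langle\cdot\rangle_i$ for the mean over $C_i$. Fix a nonzero $\chi\in C_c^\infty(B/4)$, and define, in normal coordinates $\xi$ at $x_i$,

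$$
w_i=\varepsilon\,\chi(\xi/\rho)\cos(k\xi_1/\varepsilon).
$$

For small $\varepsilon$, $\frac12\langle|\nabla w_i|^2\rangle_i\ge c>0$, with $c$ independent of $i$ and $\varepsilon$. Fix $\lambda_*$ such that $c\lambda_*^2\ge\|\mu\|+1$, and consider

$$
u=v+\sum_i\lambda_iw_i,\qquad \lambda_i\in[0,\lambda_*].
$$

Uniformly in the $\lambda_i$, we have $\|u-v\|\le C\varepsilon$, $\|\nabla u\|\le C$ and $\|\Delta u\|\le C/\varepsilon$.

The envelope $\chi(\xi/\rho)$ varies by $O(\varepsilon/\rho)$ over distances of order $\varepsilon$. Lemma A.1(d) therefore gives $\mathcal A\nabla w_i=a(k)\nabla w_i+O(\sqrt\varepsilon)$. Also $\mathcal A\nabla v=\nabla v+O(\sqrt\varepsilon)$. By the choice of $k$,

$$
\zeta:=\big(\nu+\tfrac2\nu\mathcal A\big)\nabla u-D\nabla v=O(\sqrt\varepsilon).
$$

With $F=F_\varepsilon[m^u]$, equation (4.1) becomes

$$
F=-\nu\Delta u+\operatorname{div}\zeta+(R+D\Delta v+Q). \tag{4.3}
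$$

Consequently $F-H[u]=\operatorname{div}\zeta+q$, where

$$
q=\mu+Q-r(u-v)-\tfrac12\big(|\nabla u|^2-|\nabla v|^2\big)
$$

is uniformly bounded.

**Step 4: choice of the amplitudes.** The value $Q(x)$ depends only on $\nabla u$ within distance $2\varepsilon$ of $x$. Thus $\langle q\rangle_i$ depends only on $\lambda_i$, and it does so continuously.

By Proposition 3.2(i), $Q=O(\sqrt\varepsilon)$ on $C_i\setminus B(x_i,\rho/3)$, and on all of $C_i$ if $\lambda_i=0$. Hence

$$
\langle q\rangle_i\ge-C\sqrt\varepsilon\qquad\text{when }\lambda_i=0 .
$$

Next take a cutoff $0\le\varphi\le1$ that equals $1$ on $B(x_i,\rho/3)$, is supported in $B(x_i,\rho/2)$, and satisfies $|\nabla\varphi|\le C/\rho$. Proposition 3.2(ii), applied to (4.3), gives $\langle Q\rangle_i\le C\sqrt\varepsilon$. Moreover $\langle\nabla v\cdot\nabla w_i\rangle_i=-\langle w_i\Delta v\rangle_i=O(\varepsilon)$. Therefore

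$$
\langle q\rangle_i\le\|\mu\|-c\lambda_*^2+C\sqrt\varepsilon<0\qquad\text{when }\lambda_i=\lambda_* .
$$

By the intermediate value theorem, we can choose every $\lambda_i$ so that $|\langle q\rangle_i|\le C\sqrt\varepsilon$. The balls $B(x_i,\rho)$ have bounded overlap, so the Poincaré inequality on these balls gives

$$
\Big|\int(F-H[u])\,\varphi\Big|\le C\sqrt\varepsilon\,\|\varphi\|_{W^{1,1}}\qquad\text{for all }\varphi\in W^{1,1}.
$$

We also have $\|F-H[u]\|\le C/\varepsilon$, by Lemma 3.1.

**Step 5: the regret.** Solve $(r-\nu\Delta)\psi=F-H[u]$. Lemma B.2 with $\theta=5/6$ gives $\|\psi\|_{C^1}\le C\varepsilon^{1/4}$. Now

$$
H[u+\psi]=F+\nabla u\cdot\nabla\psi+\tfrac12|\nabla\psi|^2,
$$

and $u+\psi$ solves (2.1) up to the error $\nabla u\cdot\nabla\psi$. By comparison, both $V$ and $\widetilde V$ are within $C\varepsilon^{1/4}$ of $u+\psi$, and hence of $v$. Thus $v\in\mathcal V_\nu$, with the announced regret.

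Finally, for $\nu>\nu_c$, the same estimates hold with $u=v=\bar v$ and no oscillations. Hence $\bar v\in\mathcal V_\nu$. ∎

*Remark.* Let $\nu\le\nu_c$, and let $m$ be any positive $C^2$ probability density. Then $v=-\nu\log m-C$ is a subsolution for large $C$, so $m$ is a limit density. By comparison, every $v\in\mathcal V_\nu$ satisfies $v\le\bar v$. Oscillations at the scale of the edges can therefore only lower the limiting cost of a node.

### 4.2 Exact equilibria above the critical noise

**Theorem 4.2.** *Let $\nu>\nu_c$. There exist $\eta,\varepsilon_0>0$ such that the following holds for $\varepsilon<\varepsilon_0$.*

*(i) There is an equilibrium with $\varepsilon\|\nabla v\|\le\eta$.*

*(ii) Every such equilibrium satisfies $\|\nabla v\|+\|\Delta v\|\le C$ and $\|v-\bar v\|\le C_\theta\varepsilon^\theta$ for all $\theta\in(0,1)$, with constants independent of $\varepsilon$.*

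*(iii) There is $\nu_0$, depending only on $d$, such that if $\nu\ge\nu_0$, then every equilibrium satisfies $\varepsilon\|\nabla v\|\le\eta$.*

*Proof.* We consider the family of equations

$$
H[v]=\tau F_\varepsilon[m^v],\qquad\tau\in[0,1]. \tag{4.4}
$$

Put $G=\|\nabla v\|/\nu$ and $\Gamma=1+G$. In Steps 1 and 2 we assume $\varepsilon G\le1$.

**Step 1: a second order estimate.** Proposition 3.2(i) gives $|Q|\le C\Gamma^2$. Integrating (4.4) bounds the mean of $v$, and so $\|v\|\le C\Gamma^2$. By Lemma A.1(c),

$$
\operatorname{div}(\mathcal A\nabla v)=\mathcal A\Delta v+O(\varepsilon G).
$$

Thus $\|(\nu^2+2\tau\mathcal A)\Delta v\|\le C\Gamma^2$, and Lemma A.2(b) gives $\|\Delta v\|\le C\Gamma^2$.

Interior $W^{2,p}$ estimates on balls of radius $1/\Gamma$ now bound the $\theta$-Hölder seminorm of $\nabla v$ by $C_\theta\Gamma^{1+\theta}$. Hence $\omega$ and $\zeta:=\frac2\nu(\mathcal A-1)\nabla v$ are $O(\Gamma(\varepsilon\Gamma)^\theta)$. We can rewrite (4.4) as

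$$
rv-\big(\nu+\tfrac{2\tau}\nu\big)\Delta v+\tfrac12|\nabla v|^2=\tau(R+Q+\operatorname{div}\zeta),\qquad |Q|+\Gamma|\zeta|\le C_\theta\Gamma^2(\varepsilon\Gamma)^\theta. \tag{4.5}
$$

**Step 2: a gradient estimate.** We claim that, for $\eta$ and $\varepsilon_0$ small, $\varepsilon\|\nabla v\|\le\eta$ implies $\|\nabla v\|\le C_1$, uniformly in $\tau$.

Otherwise, there are solutions $v_n$ with $G_n\to\infty$, $\varepsilon_nG_n\to0$ and $\tau_n\to\tau$. The oscillation of $v_n$ is $O(G_n)$, so we may assume that $rv_n/G_n^2$ converges uniformly to a constant $c$. For any points $x_n$, the functions

$$
\xi\mapsto v_n\big(\exp_{x_n}(\xi/G_n)\big)-v_n(x_n)
$$

converge in $C^1_{\rm loc}$ along a subsequence. By (4.5), the limit is a weak, hence smooth, solution of

$$
c-D_\tau\Delta w+\tfrac12|\nabla w|^2=0\quad\text{in }\mathbb R^d,\qquad D_\tau=\nu+2\tau/\nu .
$$

Choosing $x_n$ at a maximum of $v_n$ gives $c\le0$, and choosing it at a minimum gives $c\ge0$. So $c=0$. For any choice of $x_n$, the function $e^{-w/(2D_\tau)}$ is then positive and harmonic, hence constant. But choosing $x_n$ at a maximum of $|\nabla v_n|$ gives $|\nabla w(0)|=\nu$. This contradiction proves the claim.

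**Step 3: proof of (ii).** Take $\tau=1$. By Steps 1 and 2, $\nabla v$ and $\Delta v$ are bounded, and so is $\Xi=\bar H[v]-R$. By (4.5), $|\int\Xi\varphi|\le C_\theta\varepsilon^\theta\|\varphi\|_{W^{1,1}}$ for every $\theta<1$.

By Lemma B.2, the solution of $(r-D\Delta)\psi=\Xi$ satisfies $\|\psi\|_{C^1}\le C_\theta\varepsilon^\theta$ for every $\theta<1$. Then $\bar H[v-\psi]=R+O(\varepsilon^\theta)$, and comparison concludes.

**Step 4: proof of (i).** Let $T_\tau(u)$ be the solution of $H[v]=\tau F_\varepsilon[m^u]$. By comparison, Lemma B.1 and the $W^{2,p}$ estimates, this is a compact homotopy on $C^1(M)$. Moreover $T_0=0$.

Decrease $\varepsilon_0$ so that $\varepsilon_0(C_1+1)\le\eta$. By Steps 1 and 2, for $C_2$ large, no fixed point lies on the boundary of

$$
\{u:\ \|\nabla u\|<C_1+1,\ \|u\|<C_2\}.
$$

The Leray–Schauder degree gives a fixed point of $T_1$ in this set.

**Step 5: proof of (iii).** Here constants depend only on $d$. Let $v$ be any equilibrium, and put $\ell=\log m^v$. Then

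$$
\nu^2\big(\Delta\ell+\tfrac12|\nabla\ell|^2\big)=F-rv,\qquad r\|v\|\le\|F\| .
$$

Lemma B.1 gives

$$
G^2+\|\Delta\ell\|\le C\big(1+\nu^{-2}\|F\|\big).
$$

On the other hand,

$$
\|F\|\le C\big(1+G^2+\|\Delta\ell\|\big).
$$

If $\varepsilon G\le1$, this follows from Proposition 3.2(i) and Lemma A.1(c). If $\varepsilon G\ge1$, Lemma 3.1 gives $\|F\|\le CG/\varepsilon\le CG^2$.

For $\nu\ge\nu_0(d)$, the two inequalities imply $G\le C$. Claim (iii) follows after decreasing $\varepsilon_0$. ∎

### 4.3 The case of the flat torus

On $M=\mathbb R^d/\mathbb Z^d$, the solution of (1.1) is $\bar v=0$, with uniform density and zero curvature.

**Theorem 4.3.** *Let $M=\mathbb R^d/\mathbb Z^d$ and $0<\nu<\nu_c$. There is $c>0$ such that, for all small $\varepsilon$, there exists an equilibrium $v$, depending only on $x_1$, whose density $m=m^v$ satisfies*

$$
\|m-1\|_{L^1}\ge c,\qquad \int|\nabla v|^2\,dm\ge\frac c{\varepsilon^2},\qquad \|F_\varepsilon[m]\|\ge\frac c{\varepsilon^2}.
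$$

*Proof.* The analytic function $\nu^2+2a$ takes negative values and tends to $\nu^2$ at infinity. It therefore has finitely many zeros. Choosing $k_0$ slightly below the supremum of the set where it is negative, we can ensure that

$$
\nu^2+2a(k_0)<0,\qquad \nu^2+2a(jk_0)>0\quad\text{for all integers }j\ge2 .
$$

Choose $k=k_\varepsilon\in2\pi\varepsilon\mathbb Z$ with $k\to k_0$.

Let $\mathcal X$ be the space of even, $2\pi$-periodic $C^1$ functions with mean zero. We look for $v=w(kx_1/\varepsilon)+\text{const}$ with $w\in\mathcal X$. By invariance under isometries, $\varepsilon^2F_\varepsilon[m^v]=\mathcal F(w)(kx_1/\varepsilon)$ for a continuous, even, periodic function $\mathcal F(w)$. Let $\Pi$ subtract the mean, and define the compact map

$$
T(w)=(r\varepsilon^2-\nu k^2\partial^2)^{-1}\,\Pi\Big(\mathcal F(w)-\frac{k^2}2w'^2\Big).
$$

A fixed point of $T$ gives an equilibrium, after adjusting the constant in $v$.

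Suppose that $w=\tau T(w)$ with $0<\tau\le1$. Then $w\in C^2$ and, for some constant $b$,

$$
r\varepsilon^2w+b-\nu k^2w''+\tau\frac{k^2}2w'^2=\tau\mathcal F(w).
$$

The maximum principle gives $\|r\varepsilon^2w+b\|\le\tau\|\mathcal F(w)\|$. At a maximum of $|w'|$ we have $w''=0$. With Lemma 3.1, this yields

$$
\frac{k^2}2\|w'\|^2\le2\|\mathcal F(w)\|\le C(1+\|w'\|). \tag{4.6}
$$

These solutions are thus bounded in $C^2$, uniformly in $\varepsilon$ and $\tau$. The degree of $I-T$ on a large ball is $1$.

On the torus, $\mathcal A$ is a convolution with symbol $a(\varepsilon|\xi|)$. By Proposition 3.2(i), for $\|w\|_{C^1}=\eta$ small,

$$
\|T(w)-Lw\|_{C^1}\le C\eta^2+o(1)\qquad\text{as }\varepsilon\to0 .
$$

Here $L$ is the compact convolution operator on $\mathcal X$ that multiplies the $j$-th cosine by $-2a(jk_0)/\nu^2$. It has exactly one eigenvalue larger than $1$, which is simple, and $1$ is not an eigenvalue. For a fixed small $\eta$ and all small $\varepsilon$, the degree of $I-T$ on the ball of radius $\eta$ is therefore $-1$.

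Hence $T$ has a fixed point $w_\varepsilon$ with $\|w_\varepsilon\|_{C^1}\ge\eta$. The family $(w_\varepsilon)$ is precompact in $C^1$, and its limit points are nonconstant. This gives the first two inequalities, and (4.6) gives the third. ∎

The densities in Theorem 4.3 still converge weakly to the uniform density. We do not know whether exact equilibria can reach the other limits in Theorem 4.1. Nor do we exclude equilibria with speeds of order $1/\varepsilon$ when $\nu_c<\nu<\nu_0$. The time-dependent game and the limit in the number of nodes are not treated here.

## Appendix

### A Averages on Riemannian manifolds

**Lemma A.1.** *Let $h\in\{U,K,J\}$.*

*(a) Under the measure $h(z)\,dz\,dx$, the pair $(x,y)=(x,\exp_x\varepsilon z)$ has a symmetric law, and*

$$
\iint|\varphi(x)-\varphi(y)|\,h(z)\,dz\,dx\le\varepsilon\|\nabla\varphi\|_{L^1}.
$$

*The operator $h_\varepsilon$ is self-adjoint, is a contraction on $L^2$ and $L^\infty$, and converges strongly to the identity on $L^2$.*

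*(b) We have $\nabla h_\varepsilon\varphi=h_\varepsilon\nabla\varphi+O(\varepsilon^2\|\nabla\varphi\|)$.*

*(c) For $h\in\{K,J\}$ and a continuous vector field $X$, set*

$$
\mathcal D_hX(x)=-\frac1\varepsilon\int\nabla h(z)\cdot PX(\exp_x\varepsilon z)\,dz,
$$

*where $P$ is the parallel transport to $x$. Then $|\mathcal D_hX|\le C\|X\|/\varepsilon$, and $\operatorname{div}(h_\varepsilon X)=\mathcal D_hX+O(\varepsilon\|X\|)$. If $\operatorname{div}X$ is bounded, then also $h_\varepsilon\operatorname{div}X=\mathcal D_hX+O(\varepsilon\|X\|)$.*

*(d) In a normal chart of small radius $\rho\ge4\varepsilon$, the operator $h_\varepsilon$ differs from the componentwise convolution with $\varepsilon^{-d}h(\cdot/\varepsilon)$ by an operator of norm $O(\rho^2)$ on $L^2$ and on $L^\infty$.*

*Proof.* Claim (a) follows from the invariance of $h(z)\,dz\,dx$ under the geodesic flow and under $z\mapsto-z$. Claim (b) holds because the Jacobi fields that arise are parallel up to $O(\varepsilon^2)$.

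For (c), note that $K,J\in W^{1,1}$, since $d\ge2$. Write

$$
h_\varepsilon X(x)=\varepsilon^{-d}\int_Mh\big(d(x,y)/\varepsilon\big)\,P_{y\to x}X(y)\,\Theta(x,y)^{-1}dy,
$$

where $\Theta$ is the Jacobian of the exponential map. Differentiating $h$ in $x$ produces $\mathcal D_hX$. The covariant derivatives of $P_{y\to x}$ and $\Theta$ are $O(\varepsilon)$. For the last identity, integrate by parts in normal coordinates at $x$, using the Gauss lemma and $\nabla\Theta=O(\varepsilon)$.

For (d), distances, volumes and parallel transport in the chart are Euclidean up to factors $1+O(\rho^2)$. As $h$ is radially nonincreasing, the difference of the kernels is dominated by a rescaling of

$$
h\big((1-C\rho^2)z\big)-h\big((1+C\rho^2)z\big)+C\rho^2h\big((1-C\rho^2)z\big).
$$

This function has integral $O(\rho^2)$. ∎

**Lemma A.2.** *Let $\nu>\nu_c$, and let $\varepsilon$ be small.*

*(a) Every vector field $X\in L^2$ satisfies $\int X\cdot(\nu^2+2\mathcal A)X\ge\frac12(\nu^2-\nu_c^2)\int|X|^2$.*

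*(b) For $f\in C(M)$ and $\tau\in[0,1]$, we have $\|f\|\le C\|(\nu^2+2\tau\mathcal A)f\|$.*

*Proof.* (a) Take a smooth partition $\sum\chi_j^2=1$ subordinate to normal charts of radius $\rho$. The commutators $[\mathcal A,\chi_j]$ have norm at most $C_\rho\varepsilon$. By Lemma A.1(d) and Plancherel's theorem,

$$
\int\chi_jX\cdot\mathcal A(\chi_jX)\ge(\min a-C\rho^2)\int|\chi_jX|^2 .
$$

Sum over $j$, choosing first $\rho$ and then $\varepsilon$ small.

(b) The symbol $\nu^2+2\tau a$ is at least $\nu^2-\nu_c^2>0$. By Wiener's lemma, the measure $\nu^2\delta_0+2\tau J*K$ has a convolution inverse $\nu^{-2}\delta_0+b_\tau$, where $b_\tau\in L^1(\mathbb R^d)$ depends continuously on $\tau$.

Let $|f|$ attain its maximum at $x$. Apply this inverse to the expression of $(\nu^2+2\tau J*K*)\tilde f$ given by Lemma A.1(d), where $\tilde f(z)=f(\exp_x\varepsilon z)\mathbf 1_{|z|<N}$. We obtain

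$$
\|f\|\le C\|(\nu^2+2\tau\mathcal A)f\|+C\Big(N^2\varepsilon^2+\int_{|z|>N-3}|b_\tau|\Big)\|f\| .
$$

Choose $N$ large and then $\varepsilon$ small. ∎

### B Elliptic estimates

Both lemmas follow from the standard theory in [GT01].

**Lemma B.1.** *If $\Delta\ell+\frac12|\nabla\ell|^2=f$ with $f$ bounded, then $\|\nabla\ell\|^2+\|\Delta\ell\|\le C(1+\|f\|)$.*

*Proof.* The positive function $\phi=e^{\ell/2}$ solves $\Delta\phi=f\phi/2$. Apply the Harnack inequality and the interior $C^1$ estimate on balls of radius comparable to $(1+\|f\|)^{-1/2}$. They give $|\nabla\phi|\le C(1+\|f\|)^{1/2}\phi$. The bound on $\Delta\ell$ then follows from the equation. ∎

**Lemma B.2.** *Let $\lambda>0$ and $(r-\lambda\Delta)\psi=\Xi\in L^\infty$. Assume that $|\int\Xi\varphi|\le\eta\|\varphi\|_{W^{1,1}}$ for all $\varphi\in W^{1,1}$. Then $\|\psi\|_{C^1}\le C_\theta\,\eta^\theta\|\Xi\|^{1-\theta}$ for every $\theta\in(0,1)$.*

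*Proof.* Let $p=d/(1-\theta)$. The Calderón–Zygmund estimates give $\|\psi\|_{W^{1,p}}\le C\eta$ and $\|\psi\|_{W^{2,p}}\le C\|\Xi\|$. The Gagliardo–Nirenberg inequality concludes. ∎
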